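# A square-root law for routing and caching in elastic cache networks with polynomial link costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an elastic cache network, the operator pays for storage to reduce the cost of congestion. When routes are optimized together with the placement, the saving is not submodular, and the usual approximation guarantees are lost. We ask how much of this loss an efficient algorithm can repair by buying more storage. We consider arbitrary topologies, linear storage prices, and possibly asymmetric link costs that are polynomials with nonnegative coefficients and degree at most a fixed $p\ge2$. We give a deterministic, centralized, polynomial-time algorithm whose total cost is at most
$$R^*+(1+\eta)\sqrt{2p(p-1)\,R^*B^*}+O_p\big(\eta^{-1}B^*\ln(2+T_0/B^*)\big).$$
This holds for every $\eta\in(0,1]$ and every integral strategy with routing cost $R^*$ and deployment cost $B^*>0$, where $T_0$ is the optimal cost without caches. Unless P = NP, the constant $\sqrt{2p(p-1)}$ cannot be lowered, even by algorithms that return fractional placements. The same lower bound excludes every constant bi-factor approximation of the caching gain, already for quadratic costs.

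## 1 Introduction

An operator who rents storage must decide whether the resulting reduction in congestion justifies the rent. Zhang and Yeh [1] formulate this decision as the minimization of routing cost plus cache deployment cost, over cache sizes, content placement and hop-by-hop routing.

With fixed routes, they obtain a $(\frac12,1)$-approximation: the net gain is at least half of the routing saving of any placement, minus its deployment cost. With flexible routes, they observe that the gain over optimal cache-free routing loses diminishing returns. They give a modified KKT condition, but no approximation ratio.

Elasticity suggests another approach. An algorithm that cannot find the right copies may buy more copies and spread the traffic over them. This lowers the congestion caused by poor choices, and raises the storage bill. We therefore ask: *what is the smallest total premium that an efficient algorithm must pay for not knowing the right placement?*

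For polynomial link costs and linear storage prices, we determine the worst-case premium to first order when storage is a small part of the bill. Against an integral strategy with routing cost $R^*$ and deployment cost $B^*$, it is
$$\kappa_p\sqrt{R^*B^*},\qquad \kappa_p=\sqrt{2p(p-1)},$$
where $p$ bounds the degree. The remaining term is $B^*$ times a logarithm of $T_0/B^*$. Neither term depends on the size of the network or the catalog. The cubic link costs and linear prices simulated in [1] belong to this class.

Our contributions are the following.

- We give a greedy procedure that reaches $M$ successive placement targets for an item while paying about $M$ times the price of one. The usual logarithmic overhead is incurred only once.
- From it we obtain a polynomial-time algorithm that attains the square-root premium against every integral strategy.
- We prove that improving $\kappa_p$ is NP-hard in networks with asymmetric link costs, even if fractional placements and routing loops are allowed in the output.
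- We deduce that, unless P = NP, the $(\frac12,1)$ guarantee has no analogue under flexible routing. We also locate the saving at which a profitable deployment becomes efficiently discoverable when storage is cheap.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats one item, and Section 5 treats items that share links. Section 6 presents the lower bound and its corollaries. Sections 7 and 8 give open questions and conclusions. Proofs are in the appendices.

## 2 Related works

**Routing in cache networks.** Without caches, convex-cost routing can be solved optimally [2]. With fixed routes and cache sizes, the caching gain has a $(1-1/e)$-approximation for linear [4] and convex [5] costs. The elastic guarantee of [1] applies the algorithm of [6]. For flexible routes and linear costs, Ioannidis and Yeh [7] obtain $1-1/e$, with the gain measured from an upper bound on the cost. Link capacities are studied in [8]. For flexible routes and convex costs, the methods of [1, 3] are based on local optimality conditions.

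**Placement with opening costs.** Constant factors are known for metric data placement without congestion [9, 10]. Andreev et al. [11] locate sources for one commodity under link capacities. Charikar et al. [12] buy processing nodes in a directed capacitated network, and serve a $1-\delta$ fraction of the demand at $O(\delta^{-2}\log n)$ times the optimal purchase cost.

**Diseconomies of scale.** The closest results in technique are those of Makarychev and Sviridenko [13] and Paccagnan and Gairing [14]. The former bound the loss of independent rounding by a Poisson moment. The latter prove that Poisson moments give the approximation threshold of congestion games. Their algorithms need to optimize linear costs over the choices of one agent. For one item in our problem, that task already contains set cover. Their lower bound concerns agents who choose one set of resources, whereas our requests may split over arbitrary paths to any number of purchased copies.

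**Tools.** Lemma 1 is a classical substitutability property of flows; see [15]. Greedy covering goes back to [16], and time-varying weights for submodular objectives with linear costs appear in [17, 18]. Our use of the ellipsoid method follows the round-or-cut idea [19]. The reduction uses Feige's partition systems [20], as does [14]. Forcing canonical paths by coordinate increments comes from directed routing lower bounds such as [21].

## 3 Model and problem formulation

### 3.1 Network and costs

We use the model of [1]. The network $(\mathcal V,\mathcal E)$ is connected and contains the reverse of each link. Item $k\in\{1,\dots,K\}$ has a nonempty set $\mathcal S_k$ of designated servers, and node $i$ requests it at rate $r_i(k)$.

A *strategy* consists of nonnegative caching fractions $y_i(k)$ and forwarding fractions $\phi_{ij}(k)$. They vanish for $i\in\mathcal S_k$, and elsewhere satisfy $y_i(k)+\sum_j\phi_{ij}(k)=1$. The arrival rates are the least nonnegative solution of
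$$t_i(k)=r_i(k)+\sum\nolimits_j t_j(k)\phi_{ji}(k),$$
and must be finite. A strategy is *integral* if every $y_i(k)$ is $0$ or $1$. Its routing may still split traffic.

We index links in the direction of the requests. For $e=(i,j)$, put $f_e(k)=t_i(k)\phi_{ij}(k)$ and $F_e=\sum_k f_e(k)$. Put $Y_i=\sum_k y_i(k)$. The routing, deployment and total costs are
$$R=\sum_e D_e(F_e),\qquad B=\sum_i b_iY_i,\qquad T=R+B.$$
Here $b_i>0$ and $D_e(F)=\sum_{q=1}^p d_{eq}F^q$, with $d_{eq}\ge0$ and a fixed integer $p\ge2$. All data are rational. The two directions of a link may have different costs.

Let $T_0$ be the minimum cost with $y=0$. We assume $T_0>0$. Stars mark the quantities of an integral *benchmark* strategy, which is unknown to the algorithm.

### 3.2 Flow formulation

For $S\subseteq\mathcal V$ and $\alpha\in[0,1]$, let $\mathcal F_k(S,\alpha)$ be the set of $u\in\mathbb R_+^{\mathcal E}$ whose absorbed rate
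$$\alpha r_i(k)+\sum\nolimits_j u_{ji}-\sum\nolimits_j u_{ij}$$
is nonnegative on $S\cup\mathcal S_k$ and zero elsewhere.

Flows $u_k\in\mathcal F_k(S_k,1)$ yield a loop-free integral strategy of no greater cost. Decompose each flow into paths and cycles, stop each path at its first copy of the item, and cancel all cycles. Then forward in proportion to the remaining flow, and let idle nodes forward along a minimum-hop path to a server. We may therefore work with sets and flows, and may assume that benchmarks are loop-free.

## 4 Special case: one item

### 4.1 Diminishing returns

For one item and integral placements, optimal rerouting preserves diminishing returns.

**Lemma 1.** *Let $\psi(u)=\sum_e\psi_e(u_e)$, where each $\psi_e$ is convex and nondecreasing on $\mathbb R_+$. Let $C(S)=\min\{\psi(u):u\in\mathcal F_k(S,\alpha)\}$. Then $C$ is nonincreasing, and for all $S,O\subseteq\mathcal V$,*
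$$C(S)-C(S\cup O)\le\sum_{i\in O}\big[C(S)-C(S\cup\{i\})\big].\tag{1}$$

The proof is in Appendix A.

### 4.2 A pipelined greedy algorithm

We will divide the demand for an item into $M$ equal parts, with $C_j$ measuring the cost of serving $j$ parts. Adding the benchmark's copies to any placement makes it possible to serve one more part. A separate greedy run for each part would pay a logarithmic factor $M$ times. We instead optimize a mixture of all levels whose weights move gradually towards level $M$.

Fix an integer $\nu\ge1$, and put $\tau=\nu+1$, $\theta=1/\tau$ and $N=\nu\tau$. Define
$$w_n(j)=\Pr\big[\max\{M-\mathrm{Bin}(n,\theta),0\}=j\big],\qquad \Phi_n(S)=\sum_{j=0}^M w_n(j)C_j(S).$$

> **Algorithm 1: Pipelined greedy.**
> Start with $S=\emptyset$. For $n=N,N-1,\dots,1$:
> 1. While some node $i$ has $\Phi_n(S)-\Phi_n(S\cup\{i\})>b_i$, add it to $S$.
> 2. Record $S^n=S$.
>
> Return $S=S^1$.

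Write $b(S)=\sum_{i\in S}b_i$.

**Lemma 2.** *Let $C_0,\dots,C_M$ be nonincreasing and satisfy (1), and let the prices be nonnegative. For any set $O$, put $\mathrm{err}_j(S')=C_j(S'\cup O)-C_{j-1}(S')$. Then Algorithm 1 satisfies*
$$C_M(S)+b(S)\le\Phi_N(\emptyset)+\tau\,b(O)+\theta\sum_{n=1}^N\sum_{j=1}^M w_{n-1}(j)\,\mathrm{err}_j(S^n).\tag{2}$$

The proof is in Appendix B. For a single item, take $M=1$, let $C_1$ be the routing cost, and let $C_0\equiv R^*$. Then (2) gives $T\le R^*+e^{-\nu}T_0+(\nu+1)B^*$. A suitable $\nu$ recovers the familiar greedy premium $O(B^*\ln(2+T_0/B^*))$. Thus the square-root term arises only when different items compete for links.

## 5 General case: items sharing links

### 5.1 Trading storage for congestion

Let $\Pi$ be Poisson with mean $M$, and define
$$\beta_q(M)=\mathbb E(\Pi/M)^q=1+\binom q2\frac1M+O_q(M^{-2}).$$
For $\delta\in(0,1]$, set
$$\Lambda=\ln(3^{p+1}/\delta),\qquad \nu=\big\lceil(\sqrt M+\sqrt{2\Lambda})^2\big\rceil,\qquad\tau=\nu+1.\tag{3}$$

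**Theorem 1.** *In the model of Section 3, for any integer $M\ge1$ and $\delta\in(0,1]$, one can compute a loop-free integral strategy with*
$$T\le\beta_p(M)R^*+\tau B^*+\delta T_0$$
*for every integral benchmark. The algorithm is deterministic and runs in time polynomial in the input size, $M$ and $\ln(1/\delta)$.*

The algorithm places items one after another, and must leave room on the links for later items. It does so using a *guess* $c=(c_{kel})$ of the numbers
$$c^*_{kel}=f_e^*(k)^l,\qquad 1\le l\le p.$$
Guesses lie in the box $\mathcal K$ with sides $[0,\max\{1,\bar r\}^p]$, where $\bar r$ is the total request rate. They need not correspond to any flow.

With $\partial$ denoting differentiation, define the operators
$$A_{ke}=I+\sum_{l=1}^p\frac{c_{kel}}{M^l\,l!}\,\partial^l$$
on polynomials of degree at most $p$. They commute. On a polynomial with nonnegative coefficients, they decrease no coefficient. When $c=c^*$, the operator $A_{ke}$ shifts the argument by $f_e^*(k)/M$.

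> **Algorithm 2: One pass with guess $c$.**
> For $k=1,\dots,K$:
> 1. Put $U_e=\sum_{k'<k}f_e(k')$.
> 2. For $0\le j\le M$, define
> $$P_{kje}=A_{ke}^{M-j}\Big(\prod_{k'>k}A_{k'e}^M\Big)D_e,\qquad C_j(S)=\min_{u\in\mathcal F_k(S,j/M)}\sum_eP_{kje}(U_e+u_e).$$
> 3. Obtain $S_k$ from Algorithm 1. Let $f(k)$ be a flow attaining $C_M(S_k)$.

The harm done by a wrong guess is bounded by a known linear function of its error.

**Lemma 3.** *Let $\rho=\delta/9$, and let $R,B$ be the costs of a pass with guess $c\in\mathcal K$. From this pass one can compute a vector $g(c)$ such that every loop-free integral benchmark satisfies*
$$(1-\rho)R+B\le(1+\rho)\beta_p(M)R^*+\tau B^*+\rho T_0+\langle g(c),c^*-c\rangle.\tag{4}$$

A pass therefore either gives a good strategy or reveals a half-space containing $c^*$. The ellipsoid method then finds a good pass. Appendices C and D prove Lemma 3 and Theorem 1.

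### 5.2 The square-root law

For large $M$, Theorem 1 adds about $\binom p2R^*/M+MB^*$ to the benchmark's routing cost. Balancing these terms gives the main upper bound.

**Theorem 2.** *In the model of Section 3, there are a constant $\Gamma_p$ and a deterministic polynomial-time algorithm that returns a loop-free integral strategy with*
$$T\le R^*+(1+\eta)\kappa_p\sqrt{R^*B^*}+\frac{\Gamma_p}{\eta}\,B^*\ln\Big(2+\frac{T_0}{B^*}\Big)\tag{5}$$
*for every $\eta\in(0,1]$ and every integral benchmark with $B^*>0$.*

The proof is in Appendix E. The benchmark must be integral. We make no claim against the optimum of the fractional relaxation in [1], in which a circulating request receives a fresh chance of a hit at every visit to a cache.

### 5.3 Nonlinear deployment costs

**Proposition 1.** *Replace $b_iY_i$ by $B_i(Y_i)$, where $B_i$ is a polynomial of degree at most $p$ with nonnegative coefficients and $B_i(0)=0$. Then Theorem 1 holds with $\tau B^*$ replaced by $\sum_i\mathbb E\,B_i(\mathrm{Poisson}(\tau Y_i^*))$.*

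The proof is in Appendix F.

## 6 Optimality of the constant

### 6.1 Lower bound

**Theorem 3.** *Fix an integer $p\ge2$ and $\eta\in(0,1)$. There is $b_0>0$, with $b_0=\infty$ for $p=2$, such that the following holds. Fix positive rationals $b,\gamma,\varepsilon$ with $b<b_0$ and $\gamma\le(1-\eta)\kappa_p\sqrt b$. Among instances of Section 3 with $T_0=1+\gamma$, it is NP-hard to distinguish these cases:*

- *YES: some integral strategy has $R=1$ and $B=b$.*
- *NO: every strategy, including fractional ones and ones with loops, has $T\ge T_0-\varepsilon$.*

The proof is in Appendix G.

### 6.2 Interpretation

In the hard instances, the server routes fit together perfectly but pay a toll $\gamma$. In the YES case, one copy per item gives toll-free routes that also fit together perfectly.

In the NO case, routes to copies overlap as if chosen independently. Moving a fraction $x$ of the traffic onto $M$ copies per item then costs about
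$$\binom p2\frac{x^2}{M}+bM\ \ge\ \kappa_p\sqrt b\;x$$
in congestion and storage. This exceeds the toll saved, which is $\gamma x$.

### 6.3 Corollaries

The following statements concern the model of Section 3, for any fixed $p\ge2$. Their negative parts assume P $\ne$ NP and allow fractional outputs. They are proved in Appendix H.

**Corollary 1.** *For any $\kappa<\kappa_p$ and any constant $\Gamma$, no polynomial-time algorithm guarantees*
$$T\le R^*+\kappa\sqrt{R^*B^*}+\Gamma B^*\ln(2+T_0/B^*)$$
*against all integral benchmarks with $B^*>0$.*

**Corollary 2.** *For any constants $\alpha,\beta>0$, no polynomial-time algorithm guarantees $T_0-T\ge\alpha(T_0-R^*)-\beta B^*$ against all integral benchmarks. This remains true with an additive error $\varepsilon T_0$, for a sufficiently small constant $\varepsilon>0$.*

**Corollary 3.** *For every $\eta\in(0,1)$ there is $b_1>0$ with the following property. Suppose an integral benchmark has $0<B^*\le b_1R^*$ and*
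$$T_0-R^*\ge(1+\eta)\kappa_p\sqrt{R^*B^*}.$$
*Then the algorithm of Theorem 2 earns a net gain $T_0-T\ge\frac\eta8(T_0-R^*)$. If $1+\eta$ is replaced by $1-\eta$, no polynomial-time algorithm always earns a fixed positive fraction of $T_0-R^*$, however small $b_1$ is.*

A deployment is profitable once its routing saving exceeds $B^*$. For cheap storage, Corollary 3 shows that finding a substantial part of that profit in the worst case requires the much larger saving $\kappa_p\sqrt{R^*B^*}$.

## 7 Future directions

**Symmetric links and small catalogs.** Our lower bound uses highly asymmetric costs and many items. We do not know the optimal premium when either feature is excluded.

**Distributed operation.** Our algorithm is centralized and establishes a complexity threshold; we have not evaluated it experimentally. It is open whether local updates of the kind used in [1] can attain (5).

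**Other cost functions.** Exact M/M/1 delays are not covered by our upper bounds. For nonlinear deployment costs, we have no lower bound matching Proposition 1.

## 8 Conclusion

With polynomial link costs and linear storage prices, extra storage compensates for the loss of submodularity under flexible routing. Against integral strategies, the leading premium is $\sqrt{2p(p-1)R^*B^*}$ when the logarithmic storage term is of lower order. In general networks, its constant is optimal unless P = NP.

## A Proof of Lemma 1

Enlarging $S$ enlarges the feasible set, so $C$ is nonincreasing. For (1), we may assume that $O$ is disjoint from $S\cup\mathcal S_k$.

Let $u$ and $u'$ attain $C(S)$ and $C(S\cup O)$. Extend both to a new sink by arcs carrying the absorbed rates. Then $u'-u$ is a circulation. Write it as a sum of simple cycles, each changing every one of its arcs in the same direction as $u'-u$.

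The sink arc of a node in $O$ has zero flow in $u$, so it can only increase. A simple cycle increases at most one sink arc. For $i\in O$, let $\Delta_i$ be the sum of the cycles increasing the sink arc of $i$. Let $\Delta_0$ be the sum of the other cycles. Then $u+\Delta_i$ is feasible for $S\cup\{i\}$, and $u+\Delta_0$ is feasible for $S$.

On each link these increments have a common sign. Convexity therefore gives
$$\psi(u')-\psi(u)\ge\big[\psi(u+\Delta_0)-\psi(u)\big]+\sum_{i\in O}\big[\psi(u+\Delta_i)-\psi(u)\big].$$
The first bracket is nonnegative. The bracket for $i$ is at least $C(S\cup\{i\})-C(S)$. ∎

## B Proof of Lemma 2

Put $S^{N+1}=\emptyset$. Additions during phase $n$ decrease $\Phi_n+b$, so
$$\Phi_n(S^n)+b(S^n)\le\Phi_n(S^{n+1})+b(S^{n+1}).\tag{6}$$
The mixture $\Phi_n$ satisfies (1). The stopping rule thus gives
$$\Phi_n(S^n)-\Phi_n(S^n\cup O)\le b(O).\tag{7}$$

One more Bernoulli trial lowers a positive level by one with probability $\theta$. Hence
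$$\Phi_{n-1}(S^n)-\Phi_n(S^n)=\theta\sum_{j=1}^Mw_{n-1}(j)\big[C_j(S^n)-C_{j-1}(S^n)\big].$$
The bracket equals $[C_j(S^n)-C_j(S^n\cup O)]+\mathrm{err}_j(S^n)$. Its first part is nonnegative, and $w_n(j)\ge(1-\theta)w_{n-1}(j)$. By (7),
$$\Phi_{n-1}(S^n)-\Phi_n(S^n)\le\frac{\theta}{1-\theta}\,b(O)+\theta\sum_{j=1}^Mw_{n-1}(j)\,\mathrm{err}_j(S^n).$$
Add (6) and sum over $n$. Since $\Phi_0=C_M$ and $N\theta/(1-\theta)=\tau$, we obtain (2). ∎

## C Proof of Lemma 3

Let $O_k$ be the benchmark's cache set for item $k$. Define
$$V_k=\sum_e\Big(\prod_{k'>k}A_{k'e}^M\,D_e\Big)\Big(\sum_{k'\le k}f_e(k')\Big),\qquad \widehat P_e=\prod_kA_{ke}^M\,D_e.$$
Then $V_K=R$ and $V_0=\sum_e\widehat P_e(0)$. While item $k$ is processed, $C_0\equiv V_{k-1}$ and $C_M(S_k)=V_k$. All the polynomials have nonnegative coefficients, so Lemmas 1 and 2 apply.

**The error terms.** Let $u$ attain $C_{j-1}(S^n)$. Then $u+f^*(k)/M$ belongs to $\mathcal F_k(S^n\cup O_k,j/M)$. Taylor's formula and the identity $P_{k,j-1,e}=A_{ke}P_{kje}$ give
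$$\mathrm{err}_j(S^n)\le\sum_e\sum_{l=1}^p\frac{P_{kje}^{(l)}(U_e+u_e)}{M^l\,l!}\,(c^*_{kel}-c_{kel}).$$
The coefficients on the right depend only on the pass. Thus the last term of (2) is at most $\langle a_k,c^*-c\rangle$, for a computable vector $a_k$ independent of the benchmark.

**The initial mixture.** The mean of $\mathrm{Bin}(N,\theta)$ is $\nu$. By the Chernoff bound and (3),
$$1-w_N(0)\le e^{-(\nu-M)^2/(2\nu)}\le e^{-(\sqrt\nu-\sqrt M)^2/2}\le e^{-\Lambda}.$$
Let $f^0$ be an optimal cache-free flow, with loads $F^0$. Let $F$ be the final loads of the pass, and put
$$Z_k=\sum_e\big[\widehat P_e(F_e+f^0_e(k))-\widehat P_e(F_e)\big].$$
The flow $(j/M)f^0(k)$ is feasible for $C_j(\emptyset)$. Also $P_{kje}\le P_{k0e}\le\widehat P_e$ coefficientwise, and $U_e\le F_e$. Consequently,
$$C_j(\emptyset)-V_{k-1}\le\sum_e\big[P_{k0e}(U_e+f_e^0(k))-P_{k0e}(U_e)\big]\le Z_k.$$
Lemma 2 now yields
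$$V_k+b(S_k)\le V_{k-1}+e^{-\Lambda}Z_k+\tau\,b(O_k)+\langle a_k,c^*-c\rangle.\tag{8}$$

**The Poisson bound.** Define
$$H_{eq}=\max_{1\le l\le q}\Big(\sum_kc_{kel}\Big)^{1/l},\qquad Q(c)=\sum_{e,q}d_{eq}\,\beta_q(M)H_{eq}^q.$$
The function $Q$ is convex on $\mathcal K$, because every exponent $q/l$ is at least one. At $c^*$ we have $H_{eq}=F_e^*$. Since $\beta_q\le\beta_p$ for $q\le p$, it follows that $Q(c^*)\le\beta_p(M)R^*$.

Regard the operators as power series in $\partial$. Coefficientwise, through order $q$,
$$\prod_kA_{ke}^M\le\exp\Big(M\sum_k(A_{ke}-I)\Big)\le\exp\big(M(e^{H_{eq}\partial/M}-1)\big)=\mathbb E\,e^{H_{eq}\Pi\partial/M}.$$
Applying this to each monomial gives, for $x\ge0$,
$$\widehat P_e(x)\le\sum_qd_{eq}\,\mathbb E\big(x+H_{eq}\Pi/M\big)^q.$$
In particular, $V_0\le Q(c)$. By convexity and the inequality $(x+y+z)^q\le3^{p-1}(x^q+y^q+z^q)$,
$$\sum_kZ_k\le\sum_e\widehat P_e(F_e+F_e^0)\le3^{p-1}\big(R+T_0+Q(c)\big).$$

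Sum (8) over $k$, and use $3^{p-1}e^{-\Lambda}=\rho$:
$$(1-\rho)R+B\le(1+\rho)Q(c)+\tau B^*+\rho T_0+\Big\langle\sum_ka_k,\,c^*-c\Big\rangle.$$
Let $h$ be the subgradient of $Q$ obtained by differentiating a maximizing term in each maximum. Then $Q(c)\le Q(c^*)-\langle h,c^*-c\rangle$. This proves (4) with $g(c)=\sum_ka_k-(1+\rho)h$. ∎

## D Proof of Theorem 1

Run the central-cut ellipsoid method from a ball containing $\mathcal K$. At a center outside $\mathcal K$, cut by a violated side of the box. At a center $c\in\mathcal K$, run Algorithm 2 and keep the half-space
$$\{c':\langle g(c),c'-c\rangle\ge0\}.$$
Stop early if $g(c)=0$. Return the cheapest strategy among all passes and the optimal cache-free routing.

All minimizing flows can be taken acyclic, so their entries are at most $\bar r$. Hence $\|g(c)\|\operatorname{diam}\mathcal K\le G$ for a computable $G$ of polynomial bit length. Choose $\alpha\in(0,1)$, also of polynomial bit length, with $\alpha G\le\rho T_0$. After polynomially many cuts, the ellipsoid has volume below $\alpha^{\dim\mathcal K}\operatorname{vol}\mathcal K$ [22].

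Fix a benchmark. Unless the method stopped early, some point $c^*+\alpha(c'-c^*)$ with $c'\in\mathcal K$ has been cut off. This point lies in $\mathcal K$, so it was cut off after a pass. For the guess $c$ of that pass,
$$\langle g(c),c^*-c\rangle\le\alpha G\le\rho T_0.$$
The same inequality holds at an early stop.

Put $X=\beta_p(M)R^*+\tau B^*$. If $X\ge T_0$, the cache-free routing suffices. Otherwise (4) gives $(1-\rho)T\le X+3\rho T_0$, and so
$$T\le X+\frac{4\rho}{1-\rho}\,T_0\le X+\frac\delta2\,T_0.$$

It remains to account for precision. Each pass solves polynomially many convex flow problems. Each can be solved to additive error $\zeta$ in time polynomial in the input size and $\ln(1/\zeta)$ [22]. The Taylor bound in Appendix C applies to any feasible $u$, with its suboptimality added. Thus approximate minimizers add at most $\zeta$ times a polynomial to (4), (6) and (7). These errors, and the rounding of $g$, fit within the remaining $\delta T_0/2$ using polynomially many bits. ∎

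## E Proof of Theorem 2

Let $n=K|\mathcal V|$ and $b_{\min}=\min_i b_i$. Return the cheapest of the following candidates:

- The outputs of Theorem 1 for $1\le M\le n$ and $\delta=2^{-j}$, where $0\le j\le\lceil\log_2(2+T_0/b_{\min})\rceil$.
- For each price $b_i$, the strategy that caches all items at all nodes of price at most $b_i$, with routing optimal to within $b_{\min}$.

Fix a benchmark with $B^*>0$, so that $B^*\ge b_{\min}$. Put $x=\sqrt{\binom p2R^*/B^*}$. Then $\kappa_p\sqrt{R^*B^*}=2xB^*$.

If $x>n$, use the second kind of candidate at the highest price paid by the benchmark. Its cost is at most $R^*+(n+1)B^*\le R^*+2xB^*$.

Otherwise take $M=\max\{1,\lceil x\rceil\}$ and $j=\lceil\log_2(2+T_0/B^*)\rceil$. Then $\delta T_0\le B^*$ and $\Lambda=O_p(\ln(2+T_0/B^*))$. Moreover,
$$(\beta_p(M)-1)R^*\le xB^*+O_p(B^*),\qquad \tau\le(1+\eta)(x+1)+4\Lambda/\eta+2.$$
Substitution into Theorem 1 gives (5). ∎

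## F Proof of Proposition 1

Extend the guess by coordinates $z_{ki}\in[0,1]$, whose true values are $z^*_{ki}=y_i^*(k)$. Define
$$G_{ki}(x)=\mathbb E\,B_i\Big(x+\mathrm{Poisson}\Big(\tau\sum_{k'>k}z_{k'i}\Big)\Big).$$
Let $X_i$ count the earlier items placed at node $i$. Process item $k$ with the nonnegative prices $b_i^k=G_{ki}(X_i+1)-G_{ki}(X_i)$.

Put $W_k=\sum_iG_{ki}(X_i+\mathbf 1_{i\in S_k})$ and $W_0=\sum_iG_{0i}(0)$. Convexity gives $G_{ki}(X_i+m)\ge G_{ki}(X_i)+mb_i^k$ for every integer $m\ge0$. Taking $m$ to be Poisson with mean $\tau z_{ki}$ yields
$$W_k-W_{k-1}\le b^k(S_k)-\tau\langle b^k,z_k\rangle.$$
Together with (8), this gives
$$V_k+W_k\le V_{k-1}+W_{k-1}+e^{-\Lambda}Z_k+\langle a_k,c^*-c\rangle+\tau\langle b^k,z_k^*-z_k\rangle.$$

The final value $W_K$ is the deployment cost. The initial value $W_0$ is convex in $z$, since Poisson moments are polynomials in the mean with nonnegative coefficients. At $z^*$ it equals $\sum_i\mathbb E\,B_i(\mathrm{Poisson}(\tau Y_i^*))$. Linearizing $W_0$ as we did $Q$ proves (4) for the extended guess, with this quantity in place of $\tau B^*$. Appendix D then applies unchanged. ∎

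## G Proof of Theorem 3

We may assume that $\eta\le1/3$ and that $\varepsilon$ is small. We prove the NO bound with $5\varepsilon$, which suffices after rescaling.

### G.1 A set system

We use the following form of label cover hardness [20, 23, 24]. An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal W$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for every edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every constant $\zeta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges. The degrees and $|\Sigma|$ are bounded in terms of $\zeta$.

Add a dummy label $0$ with $\pi_{uv}(0)=0$, and put $\Sigma_0=\Sigma\cup\{0\}$.

- An *option* is a pair $s=(u,\ell)\in\mathcal U\times\Sigma_0$.
- A *resource* is a tuple $z=(v,(u_\lambda)_{\lambda\in\Sigma_0})$, where $v\in\mathcal W$ and each $u_\lambda$ is a neighbor of $v$. Let $\mathcal Z$ be the set of resources.
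- Option $(u,\ell)$ *uses* $z$ if $u$ is a neighbor of $v$ and $u_{\pi_{uv}(\ell)}=u$.

The options of a satisfying labeling use every resource exactly once. So do the options of the all-zero labeling.

For nonnegative weights $\xi$ on the options, let $Z_z(\xi)$ be the total weight using $z$. Let $N_u(\xi)$ count the labels $\ell\in\Sigma$ with $\xi(u,\ell)>0$.

**Lemma 4.** *For a suitable $b_0$ and sufficiently small $\zeta$, the following holds in the NO case. Let $\xi$ be random, and let $u,z$ be uniform and independent of $\xi$. If $\mathbb E\sum_{\ell\in\Sigma_0}\xi(u,\ell)=1$, then*
$$\mathbb E\big[Z_z(\xi)^p+\gamma\,\xi(u,0)+bN_u(\xi)\big]\ge1+\gamma-\varepsilon.$$

*Proof.* We may assume $\mathbb EN_u\le n_0:=(1+\gamma)/b$. For $\lambda\in\Sigma$, let $q_{v\lambda}$ be the fraction of neighbors of $v$ having a positive-weight label that projects to $\lambda$. Put $q_v=\max_{\lambda\in\Sigma}q_{v\lambda}$.

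For fixed $\xi$, give each $v$ a maximizing label. Give each $u$ a uniformly random positive-weight label from $\Sigma$, if it has one. For any $h>0$, this satisfies at least a $(\mathbb E_vq_v-\Pr_u[N_u>h])/h$ fraction of the edges in expectation. Averaging over $\xi$ gives $\mathbb Eq_v\le h\zeta+n_0/h$. Optimizing $h$ gives $\mathbb Eq_v\le2\sqrt{n_0\zeta}$.

Call $(\xi,v)$ *good* if $q_v\le\eta$. A pair is bad with probability at most $2\sqrt{n_0\zeta}/\eta$.

Fix $(\xi,v)$, and take expectations over the neighbors $u$ and resources $z$ of $v$. Define
$$m=\mathbb E\sum_{\ell\in\Sigma_0}\xi(u,\ell),\qquad m_1=\mathbb E\sum_{\ell\in\Sigma}\xi(u,\ell),\qquad J=\mathbb EZ_z^p+\gamma(m-m_1)+b\,\mathbb EN_u.$$
We claim that every good pair satisfies
$$J\ge1+p(m-1)+\gamma m.\tag{9}$$

The load $Z_z$ has mean $m$. It is the sum of the independent variables
$$X_\lambda=\sum_{\ell:\ \pi_{u_\lambda v}(\ell)=\lambda}\xi(u_\lambda,\ell),\qquad\lambda\in\Sigma_0.$$
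By Jensen's inequality, replacing $X_0$ by its mean cannot increase $\mathbb EZ_z^p$.

For $\lambda\in\Sigma$, write $\mu=\mathbb EX_\lambda$ and $q=\Pr[X_\lambda>0]\le\eta$. Cauchy–Schwarz gives $\mu^2\le q\,\mathbb EX_\lambda^2$. Hence $\operatorname{Var}X_\lambda\ge(1-\eta)\mathbb EX_\lambda^2$.

All central moments of $X_\lambda$ are nonnegative. Indeed, for $0<q\le1/3$ and odd $j\ge3$, conditioning on $X_\lambda>0$ gives
$$\mathbb E(X_\lambda-\mu)_+^j\ge q(\mu/q-\mu)^j\ge\mu^j\ge\mathbb E(\mu-X_\lambda)_+^j.$$
The other cases are immediate. We may therefore expand the $p$-th power around $m$ and discard the terms of order above two. Since $\sum_{\lambda\in\Sigma}\mathbb EX_\lambda^2\ge\mathbb E\sum_{\ell\in\Sigma}\xi(u,\ell)^2$, we get
$$\mathbb EZ_z^p\ge m^p+(1-\eta)\binom p2m^{p-2}\,\mathbb E\sum_{\ell\in\Sigma}\xi(u,\ell)^2.$$
Applying $ax^2+b\ge2\sqrt{ab}\,x$ to each positive weight yields
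$$\mathbb EZ_z^p+b\,\mathbb EN_u\ge m^p+\kappa_p\sqrt{(1-\eta)m^{p-2}b}\;m_1.$$

If $m^{p-2}\ge1-\eta$, the last term is at least $\gamma m_1$. Then (9) follows from $m^p\ge1+p(m-1)$. This covers $p=2$ for every $b$.

Otherwise $p\ge3$ and $m<\bar m:=(1-\eta)^{1/(p-2)}<1$. Define $b_0>0$ by $\kappa_p\sqrt{b_0}=\bar m^p-1-p(\bar m-1)$. The function $m^p-1-p(m-1)$ decreases on $[0,1]$, so it is at least $\gamma\ge\gamma m_1$. Again (9) follows.

For a bad pair we still have $J\ge m^p$. As $p\ge2$, inequality (9) then fails by at most a constant depending on $p$ and $\gamma$. By biregularity, the average of $m$ is $1$, and the average of $J$ is the expectation in the lemma. A sufficiently small $\zeta$ completes the proof. ∎

### G.2 From options to paths

We now realize options as paths between which a request cannot switch.

Each option uses a bounded number of resources, and each resource has a bounded number of users. For some constant $\Delta$, greedy coloring therefore gives:

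- a *direction* $a(s)\in[\Delta]$ for each option, distinct for options sharing a resource;
- a *color* $\chi(z)\in[\Delta]$ for each resource, distinct for resources sharing an option.

**Lemma 5.** *For a sufficiently large constant $L$, the grid $\mathcal X=[L]^\Delta$ has a partition $\mathcal X_1,\dots,\mathcal X_\Delta$ with these properties. Every axis-parallel line meets every class. Whenever $h_a:\mathcal X\to[0,1]$ is independent of coordinate $a$ for each $a\in[\Delta]$, the average of $(\sum_ah_a)^p$ over any class is within $\varepsilon$ of its average over $\mathcal X$.*

*Proof.* Assign points to classes independently and uniformly. By uniform continuity, it suffices to obtain error $\varepsilon/2$ for functions with values in a fixed finite set. There are $\exp(O(L^{\Delta-1}))$ tuples of such functions. Apply Hoeffding's inequality to the class sizes and to the sums over classes. Each tuple fails with probability $\exp(-\Omega(L^\Delta))$. Some line misses a class with probability at most $\Delta^2L^{\Delta-1}(1-1/\Delta)^L$. A union bound finishes the proof. ∎

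The partition has constant size, so using it keeps the reduction deterministic. Identify $\Sigma_0$ with $\mathbb Z_\sigma$, with the dummy label as zero. A *block* is the following directed graph, consisting of disjoint *sheets* indexed by $g\in\mathbb Z_\sigma$, together with clients.

- **Main links.** For each $g$, $z$ and $x\in\mathcal X_{\chi(z)}$, sheet $g$ has a link $(g,z,x)$ with its own endpoints. Its cost is $F^p/(\sigma|\mathcal Z||\mathcal X_{\chi(z)}|)$.
- **Lanes.** For each $g$, option $s$ and $w\in[L]^{\Delta-1}$, sheet $g$ has a path $(g,s,w)$ with its own first and last nodes. It visits all main links $(g,z,x)$ such that $s$ uses $z$ and $x_{-a(s)}=w$, in increasing order of $x_{a(s)}$. Here $x_{-a}$ is $x$ with coordinate $a$ deleted. The connecting links are free. By the choice of colors, a lane visits at most one main link at each $x$.
- **Clients.** For each $u\in\mathcal U$, $w$ and $g$, there is a client with unit demand. For each $\ell\in\Sigma_0$, it has a link to the first node of lane $(g+\ell,(u,\ell),w)$, called its lane $\ell$. With $n$ clients in all, the link to lane $0$ costs $\gamma F/n$. The others are free.

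Each lane belongs to exactly one client, and the block is acyclic.

*The only path from a client to the end of its lane $\ell$ follows that lane.* Its other lanes lie in other sheets, so the path must begin on lane $\ell$. Every move between main links increases one grid coordinate. The first and last main links of the lane differ only in the lane's direction, so every move has that direction. At each main link, at most one lane has a given direction. This proves the assertion.

A *block solution* splits each client's demand among its lanes. Its cost is the link cost plus $b/n$ for every used lane with a nonzero label.

In the NO case, every block solution costs at least $1+\gamma-2\varepsilon$. To see this, choose $(g,x)$ uniformly from $\mathbb Z_\sigma\times\mathcal X$, and let $\xi(s)$ be the flow on lane $(g,s,x_{-a(s)})$. For each $s$, this is a uniformly random lane of $s$. Hence $\mathbb E\sum_\ell\xi(u,\ell)=1$. The client links cost $\gamma\,\mathbb E\xi(u,0)$, and the used lanes cost $b\,\mathbb EN_u$.

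The load on main link $(g,z,x)$ is $Z_z(\xi)$. For fixed $g$ and $z$, the users of $z$ have distinct directions, so this function of $x$ has the form in Lemma 5. The main links therefore cost at least $\mathbb EZ_z(\xi)^p-\varepsilon$. Lemma 4 gives the stated bound.

### G.3 The cache network

In our model a node may store any item. We must therefore stop items from benefiting from caches intended for other items.

Take a polynomially bounded prime $P\ge\max\{n,(1+\gamma)^2n/(b\varepsilon)\}$. Place a copy of the block at each point of $\mathbb Z_P^2$, and divide all link costs by $P^2$. Number the clients in a block $0,\dots,n-1$.

There is one item for each line in $\mathbb Z_P^2$ with slope $j\in\{0,\dots,n-1\}$. It is requested by client $j$ in each of the $P$ blocks on that line. There are $nP$ items, and two distinct items share at most one block.

For each item and each $\ell\in\Sigma_0$, add a *terminal*. It receives a free link from the end of lane $\ell$ of each client of that item. Terminal $0$ is the item's designated server. Its other terminals have storage price $b/(nP)$.

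Call all links defined so far *ordinary*. Give every remaining node, including the servers, a large price $W$. Add every missing directed link as a *penalty link* of cost $WF$. The number $W$ will be polynomially bounded.

Sending all demand on lane $0$ puts unit load on every main link and costs $1+\gamma$. Every other path from a client to its server uses a penalty link. Once $W$ exceeds the marginal cost of every lane-$0$ route, this routing satisfies the optimality conditions of the convex cache-free problem. Thus $T_0=1+\gamma$.

**YES case.** Store each item at the terminal given by the label of its client's vertex $u$, and route along the corresponding lanes. Every main link has unit load. Hence $R=1$ and $B=b$.

**NO case, clean solutions.** Call a solution *clean* if it stores whole items only at the cheap terminals and uses only ordinary links. Consider one of cost at most $1+\gamma$. It stores at most $(1+\gamma)nP/b$ copies.

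An ordinary path stays in its block until it enters a terminal, where it ends. A copy stored at another item's terminal can therefore receive requests from at most one block. Discard all such blocks. Their fraction is at most $(1+\gamma)n/(bP)\le\varepsilon/(1+\gamma)$.

In each remaining block, all requests end at terminals of their own item, so they follow their lanes. Spread the price of each copy at an item's own terminal equally over that item's $P$ blocks. Each remaining block then bears at least $P^{-2}$ times the cost of a block solution. Consequently, every clean solution costs at least $1+\gamma-3\varepsilon$.

**NO case, arbitrary strategies.** Consider a strategy with $T\le1+\gamma$. Put $\omega=(1+\gamma)/W\le1$ and $\varepsilon'=\varepsilon/(1+\gamma)$.

The total flow on penalty links is at most $\omega$. Decompose the flows into simple paths and cycles. Every cycle contains a penalty link, so all arrival rates and link loads are at most $nP^2+1$. The following paths have small total rate:

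- Paths using a penalty link have total rate at most $\omega$.
- Paths absorbed by caches of price $W$ have total rate at most $(nP^2+1)\omega$, because those caching fractions sum to at most $\omega$.
- Paths absorbed at cheap terminals with $y_i(k)<1-\varepsilon'$ have total rate at most $\omega/\varepsilon'$, because at least an $\varepsilon'$ fraction of the arrivals there leave on penalty links.

Drop the cycles, and move the demand of these paths to lane $0$. All marginal costs on ordinary links are polynomially bounded. For a sufficiently large polynomial $W$, the routing cost therefore increases by at most $\varepsilon$.

At cheap terminals, round fractions of at least $1-\varepsilon'$ up to one. Set all other caching fractions to zero. The result is clean and costs at most $T/(1-\varepsilon')+\varepsilon$. Hence
$$T\ge(1-\varepsilon')(1+\gamma-4\varepsilon)\ge1+\gamma-5\varepsilon.\qquad∎$$

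## H Proofs of the corollaries

For any $0<\kappa'<\kappa_p$ and all sufficiently small rational $b$, Theorem 3 allows a rational $\gamma$ with $\kappa'\sqrt b\le\gamma\le1$. An algorithm that earns a fixed positive net gain on the YES instances distinguishes the two cases, once $\varepsilon$ is smaller than that gain.

For Corollary 1, take $\kappa'>\kappa$. For small $b$, we have $\gamma-\kappa\sqrt b-\Gamma b\ln(2+2/b)>0$. For Corollary 2, small $b$ gives $\alpha\gamma-\beta b>0$, and this margin tolerates a sufficiently small additive error. For the negative part of Corollary 3, take $\kappa'=(1-\eta)\kappa_p$ and $b\le b_1$.

For the positive part of Corollary 3, put $A=T_0-R^*$ and $a=A/B^*$. The hypothesis gives $a\ge\sqrt{R^*/B^*}\ge b_1^{-1/2}$, and hence $T_0/B^*\le a+a^2$. Theorem 2 with $\eta/2$ yields
$$T_0-T\ge A\left(\frac\eta4-\frac{2\Gamma_p}{\eta}\cdot\frac{\ln(2+a+a^2)}{a}\right).$$
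For sufficiently small $b_1$, this is at least $\eta A/8$. ∎
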